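\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}\newcommand{\CC}{\mathbb C}\newcommand{\HH}{\mathbb H}
\newcommand{\TT}{\mathbb T}\newcommand{\ZZ}{\mathbb Z}
\newcommand{\I}{\mathbf i}\newcommand{\J}{\mathbf j}\newcommand{\K}{\mathbf k}
\newcommand{\spl}{\sigma_\ell}\newcommand{\s}{^{\mathrm s}}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}\newcommand{\cP}{\mathcal P}
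\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rem}{rem}\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\diag}{diag}
\newcommand{\pf}[1]{\noindent\emph{See Appendix~\ref{#1} for the proof.}\par\smallskip}

\title{A quadratic Weyl law for the left eigenvalues of generic banded quaternion Toeplitz matrix sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic distribution of the left eigenvalues of scalar, unilevel, banded quaternion Toeplitz matrices with generic coefficients. The band is assumed to have at least one diagonal on each side of the main one, and at least four diagonals in all. For every such symbol, the left spectra accumulate only on an explicit compact semialgebraic set $\Sigma\subset\HH$. For Lebesgue almost every such symbol, $\Sigma$ has dimension two, and the left spectrum of the matrix of order $n$ is finite, converges to $\Sigma$ in the Hausdorff metric, and consists of $(c+o(1))n^2$ points with $c>0$. For these symbols the counting measures, divided by $n^2$, converge to an explicit measure with support $\Sigma$. These are quaternion counterparts of the theorems of Schmidt--Spitzer and Hirschman, with $n^2$ points on a surface in place of $n$ points on a curve. We also show that the conclusions fail for tridiagonal matrices, and that the associated circulants generically have a different limiting set.
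\end{abstract}

\section{Introduction}\label{sec:intro}

Quaternion Toeplitz matrices represent convolutions of signals with three or four coupled components, such as color images. Their asymptotic spectral theory is recent. Lin, Ng and Pan \cite{LNP} proved a Grenander--Szeg\H o theorem in the scalar Hermitian case. Lailoune, Loi and Serra-Capizzano \cite{LLS}, whose paper is our starting point, obtained Weyl distributions, localization results and circulant approximations for block multilevel sequences. The eigenvalues in both works are the \emph{right} ones, $Ax=x\lambda$. The symplectic embedding $\Phi$ turns these into the eigenvalues of a complex matrix, so complex Toeplitz theory applies to them.

A quaternion matrix has a second spectrum, which is set aside in \cite{LLS}. The \emph{left} spectrum $\spl(A)$ is the set of $\lambda\in\HH$ for which the shifted matrix $A-\lambda I$ is singular. It is much less well understood; see \cite{Zhang}. Wood \cite{Wood} proved by a topological argument that it is never empty. Huang and So \cite{HS} computed it for matrices of order two, and characteristic functions for order three are studied in \cite{MP}. For larger orders, Sebek \cite{Sebek} recently developed a numerical method. He found examples with more than $n$ isolated left eigenvalues, among them a $3\times3$ matrix with five. To our knowledge, no distribution law for left eigenvalues of Toeplitz sequences has been available.

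Over $\CC$ the banded case is classical. Let $f(z)=\sum_{k=-p}^q a_kz^k$, and order the solutions of $f(z)=\lambda$ by modulus. Schmidt and Spitzer \cite{SS} showed that the spectra of $T_n(f)=[a_{i-j}]$ converge to the curve $|z_p|=|z_{p+1}|$, and Hirschman \cite{Hir} found the limiting measure. Block versions are given in \cite{Widom,Delvaux,KSB}. They do not apply to left eigenvalues, because $\Phi(\lambda)$ is not a scalar matrix unless $\lambda$ is real. The determinant of $\Phi(T_n(f)-\lambda I)$ is a nonnegative polynomial on $\RR^4$, and its degree does not determine the number of its zeros.

We treat quaternion coefficients $a_k$ with $a_{-p}a_q\ne0$, where $p,q\ge1$ and $p+q\ge3$. Our results are the following.
\begin{enumerate}
\item For every such $f$, the left spectra accumulate only on an explicit compact set $\Sigma(f)$ (Theorem~\ref{thm:loc}). The Schmidt--Spitzer equation $|z_p|=|z_{p+1}|$ remains necessary, and a second condition appears. Either a third root has the same modulus, or two quadratic factors of $f-\lambda$, obtained by factoring in opposite orders, are conjugate. Over $\CC$ this second condition is automatic.
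\item For almost every $f$, the set $\spl(T_n(f))$ is finite for all $n$ (Theorem~\ref{thm:finite}).
\item Our main result is Theorem~\ref{thm:main}. For almost every $f$, the set $\Sigma(f)$ has pure dimension two, the left spectra converge to it in the Hausdorff metric, and
\[
\frac1{n^2}\sum_{\lambda\in\spl(T_n(f))}\delta_\lambda\ \longrightarrow\ \mu_f ,
\]
where $\mu_f$ is an explicit finite measure with support $\Sigma(f)\neq\varnothing$. In this class, therefore, having far more than $n$ isolated left eigenvalues is the rule.
\item The hypothesis $p+q\ge3$ is sharp: for a generic tridiagonal symbol the left spectrum contains at least a constant times $n^2$ circles (Proposition~\ref{prop:tri}). Also, the circulants that approximate Toeplitz sequences in \cite{LLS} generically have a three-dimensional limiting left spectrum (Proposition~\ref{prop:circ}).
\end{enumerate}

The exponent two can be explained as follows. Singularity of a quaternion matrix amounts to four real equations. For $T_n(f)-\lambda I$, two of them confine $\lambda$ to a neighborhood of a surface. The other two are quantization conditions, each with spacing of order $1/n$. The points where three roots share a modulus also form a surface, and they contribute at the leading order with a density of a different type. Much of the proof is spent on showing that no mass concentrates where roots collide or where these surfaces meet.

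We use several ideas from earlier work. The reduction to a generalized Vandermonde matrix is classical over $\CC$ \cite{SS}; for recurrences over division algebras see \cite{CV}. The factorization theory comes from Ore \cite{Ore} and Niven \cite{Niven}. Bounding the number of solutions in each period of the oscillating terms is an idea of Khovanskii \cite{Kho}, which we apply in its o-minimal form. Averaging over a torus of phases goes back to Weyl's work on mean motion \cite{Weyl}.

\paragraph{Organization of the work.}
Section~\ref{sec:prelim} collects the algebraic tools. Section~\ref{sec:set} introduces the limiting set, and Section~\ref{sec:weyl} states the distribution theorem. Section~\ref{sec:ex} contains worked examples, and Section~\ref{sec:concl} lists open problems. Appendix~\ref{app:tools} states the results from real geometry that we use. The proofs are in Appendices~\ref{app:prelim}--\ref{app:weyl}.

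\section{Definitions and preliminary tools}\label{sec:prelim}

We identify $\HH$ with the Euclidean space $\RR^4$, with inner product $\langle\cdot,\cdot\rangle$, and $\CC$ with $\RR+\RR\I$. Dimensions are real unless stated otherwise, and $\TT=\RR/2\pi\ZZ$. Quaternions $x$ and $hxh^{-1}$ are called similar.

\subsection{Quaternion polynomials}

In $\HH[z]$ the variable commutes with the coefficients. We say that $B$ \emph{right-divides} $P$ if $P\in\HH[z]B$, and we write $\rem(P,B)$ for the corresponding remainder. For $P=\sum p_kz^k$ of degree $m$, put $P(\zeta)=\sum p_k\zeta^k$, $\bar P=\sum\bar p_kz^k$, and
\[
P\s:=\bar PP=P\bar P=|p_m|^2\prod_{j=1}^m(z-z_j)(z-\bar z_j)\in\RR[z],\qquad z_j\in\CC,\quad \Im z_j\ge0 .
\]
Then $(AB)\s=A\s B\s$. We call $z_1,\dots,z_m$ the \emph{classes} of $P$. The following facts are standard \cite{Niven}, \cite[\S16]{Lam}.
\begin{enumerate}
\item[(P1)] $P(\zeta)=0$ if and only if $z-\zeta$ right-divides $P$. If $\beta=B(\zeta)\ne0$, then $(AB)(\zeta)=A(\beta\zeta\beta^{-1})\beta$.
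\item[(P2)] Every root is similar to a class, and every class is similar to a root. Hence, for any ordering of its classes, a monic $P$ can be written as
\[
\Pi(y):=(z-y_m)\cdots(z-y_1),\qquad y_j\text{ similar to }z_j .
\]
\item[(P3)] If $P$ has two different roots similar to $z_j$, then $(z-z_j)(z-\bar z_j)$ divides $P$.
\end{enumerate}
By (P2), the Vandermonde matrix of pairwise nonsimilar quaternions is invertible. We call $P$ \emph{simple} if its classes are distinct and nonreal. A simple $P$ has exactly one root $\zeta_j=\Re z_j+\nu_j\Im z_j$ for each class, where $\nu_j^2=-1$. It right-divides $W$ if and only if $W(\zeta_j)=0$ for all $j$. Two polynomials are called \emph{coprime} if they have no common class.

\begin{lemma}[Coprime factors]\label{lem:coprime}
Let $A$ and $B$ be coprime, with $B$ monic.
\begin{enumerate}
\item[(a)] $B$ is the only monic right divisor of $AB$ with these classes, and it depends analytically on the product.
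\item[(b)] There is a unique monic $B^A$ of degree $\deg B$ such that $B^AA\in\HH[z]B$. It has the same classes as $B$, and its coefficients are rational functions of $(A,B)$ without poles. Moreover $B^{hA}=hB^Ah^{-1}$ for $h\in\HH\setminus\{0\}$, and $B^{\omega A}=B^A$ for $\omega\in\RR[z]$ coprime to $B$.
\end{enumerate}
\end{lemma}
\pf{app:prelim}

\subsection{Banded Toeplitz matrices}

Fix $p,q\ge1$ and put $m=p+q$. Except in Lemma~\ref{lem:lac} and Proposition~\ref{prop:tri}, \emph{we assume $m\ge3$}. A \emph{symbol} is a Laurent polynomial
\[
f(z)=\sum_{k=-p}^qa_kz^k,\qquad a_k\in\HH,\quad a_{-p}a_q\ne0 .
\]
``Almost every symbol'' refers to Lebesgue measure on $\HH^{m+1}$. The matrix $T_n(f)=[a_{i-j}]_{i,j=0}^{n-1}$ is the right-kernel Toeplitz matrix of \cite{LLS} generated by $\theta\mapsto f(e^{\I\theta})$. Its left eigenvalues satisfy $|\lambda|\le\sum|a_k|$. Throughout,
\[
P_\lambda(z):=z^p\bigl(f(z)-\lambda\bigr),\qquad N:=n+p .
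\]

\begin{lemma}[Divisibility criterion]\label{lem:lac}
We have $\lambda\in\spl(T_n(f))$ if and only if $P_\lambda$ right-divides a nonzero polynomial
\begin{equation}\label{eq:W}
W=W_0+W_1z^N,\qquad \deg W_0<p,\quad\deg W_1<q .
\end{equation}
\end{lemma}
\pf{app:prelim}

\subsection{The exchange defect}

Let $\cG$ be the set of pairwise coprime triples $(U,Q,V)$ of monic polynomials of degrees $p-1$, $2$, $q-1$. Such a triple has the common left multiple $P=V^{Q^UU}Q^UU$ of degree $m$. By Lemma~\ref{lem:coprime}, the map $(U,Q,V)\mapsto P$ is a rational local diffeomorphism into the monic polynomials. Conversely, suppose that the classes of a polynomial $P$ of degree $m$ are labelled so that the groups
\begin{equation}\label{eq:groups}
\{z_1,\dots,z_{p-1}\},\qquad\{z_p,z_{p+1}\},\qquad\{z_{p+2},\dots,z_m\}
\end{equation}
are disjoint. Then the monic right divisors of $P$ with these classes form a triple $(U,Q,V)\in\cG$.

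\begin{definition}[Exchange defect]
Put $Q_-=Q^U$ and $Q_+=Q^V$, and write $Q_\pm=z^2+b_\pm z+c_\pm$. The \emph{exchange defect} is
\[
\kappa:=|b_+|^2-|b_-|^2 .
\]
\end{definition}

Thus $P=A\,Q_-U=A'Q_+V$ are the factorizations in which the three groups occur in opposite orders, and $\kappa$ compares their middle factors.

When $P$ is simple, define $e_1,\dots,e_{p+1}\in\HH\setminus\{0\}$ by $e_{p+1}=1$ and $\sum_{j\le p+1}\zeta_j^ke_j=0$ for $0\le k<p$. For $j\le p+1$, define the injective real-linear maps
\begin{equation}\label{eq:L}
L_j:\CC\to\HH,\qquad L_j(x+\I x')=V(\zeta_j)\,(x+\nu_jx')\,e_j .
\end{equation}
Permuting the labels $1,\dots,p+1$ permutes these maps, up to a common right factor.

\begin{lemma}[Meaning of the defect]\label{lem:kappa}
\begin{enumerate}
\item[(a)] $\kappa=0$ if and only if $Q_-=hQ_+h^{-1}$ for some $h\in\HH\setminus\{0\}$.
\item[(b)] For simple $P$, the determinant of $L_p\oplus L_{p+1}:\CC^2\to\HH$ equals $\kappa$ times a nowhere vanishing analytic function. If $b_-c_-\ne c_-b_-$, this map has rank at least three.
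\end{enumerate}
\end{lemma}
\pf{app:prelim}

\section{The limiting set of the left spectra}\label{sec:set}

Order the classes of $P_\lambda$ so that $|z_1|\le\dots\le|z_m|$, and put $J=J(\lambda)=\{j:|z_j|=|z_p|\}$. If $J=\{p,p+1\}$, the groups \eqref{eq:groups} are disjoint, and so $\kappa(\lambda)$ is defined.

\begin{definition}[Limiting set]
$\Sigma(f)$ is the set of $\lambda\in\HH$ such that $|z_p|=|z_{p+1}|$ and
\[
\text{either}\quad\#J\ge3,\qquad\text{or}\quad\#J=2\ \text{ and }\ \kappa(\lambda)=0 .
\]
\end{definition}

\begin{theorem}[Localization]\label{thm:loc}
For every symbol $f$, the set $\Sigma(f)$ is nonempty, compact and semialgebraic, and
\[
\max_{\lambda\in\spl(T_n(f))}\dist\bigl(\lambda,\Sigma(f)\bigr)\to0\qquad(n\to\infty).
\]
\end{theorem}
\pf{app:set}

\begin{theorem}[Finiteness]\label{thm:finite}
For almost every symbol $f$, the set $\spl(T_n(f))$ is finite for every $n$.
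\end{theorem}
\pf{app:set}

Near a point where $P_\lambda$ is simple, we continue the classes analytically in $\lambda$ and keep their labels. Put $\theta_j=\arg z_j$ and $\rho=\log|z_{p+1}/z_p|$. For $\xi\in(\CC\setminus\{0\})^3$, let
\[
\Log\xi=\bigl(\log|\xi_1/\xi_2|,\ \log|\xi_3/\xi_2|,\ \arg\xi_1,\ \arg\xi_2,\ \arg\xi_3\bigr)\in\RR^2\times\TT^3 .
\]
Near a point with $\#J=3$ we write $G=\Log(z_j)_{j\in J}=(\rho_1,\rho_2,\theta)$. Its differential $DG$ with respect to $\lambda$ is a $5\times4$ matrix.

\begin{definition}[Regular points]\label{def:reg}
Let $\lambda\in\Sigma(f)$, with $P_\lambda$ simple.
\begin{enumerate}
\item[(a)] $\lambda$ is a \emph{regular double point} if $\#J=2$, $b_-c_-\ne c_-b_-$, and the Jacobian of $(\rho,\kappa,\theta_p,\theta_{p+1})$ with respect to $\lambda$ is nonzero.
\item[(b)] $\lambda$ is a \emph{regular triple point} if $\#J=3$, $\kappa\ne0$ for every ordering of the classes by modulus, and $\det[DG\mid(0,0,\epsilon)]\ne0$ for all $\epsilon\in\{\pm1\}^3$.
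\end{enumerate}
We denote these two sets by $\Sigma_2(f)$ and $\Sigma_3(f)$, and the rest of $\Sigma(f)$ by $B(f)$.
\end{definition}

Near a regular point, $\Sigma(f)$ is the analytic surface $\rho=\kappa=0$ or $\rho_1=\rho_2=0$, and it consists of regular points. Hence $B(f)$ is compact.

\begin{proposition}[Generic geometry]\label{prop:geom}
For almost every symbol $f$, the following hold.
\begin{enumerate}
\item[(a)] No $P_\lambda$ has a real quadratic factor.
\item[(b)] The regular points are dense in $\Sigma(f)$.
\item[(c)] For each $l\in\ZZ^3\setminus\{0\}$, the restriction of $l\cdot\theta$ to $\Sigma_3(f)$ has nonzero differential almost everywhere.
\end{enumerate}
\end{proposition}
\pf{app:set}

\begin{remark}[Symmetries]\label{rem:sym}
Replacing $f$ by $af+b$, with $a\neq0$, transforms all the sets above by $\lambda\mapsto a\lambda+b$. Replacing $f(z)$ by $f(1/z)$ reverses the order of the rows and columns of $T_n(f)$, so it preserves the left spectrum. It exchanges $p$ and $q$, and it replaces the classes by the $1/\bar z_j$. The new middle factors are conjugates of $z^2+c_\mp^{-1}b_\mp z+c_\mp^{-1}$, so $\kappa$ becomes $-\kappa/|z_pz_{p+1}|^2$. Hence $\Sigma$, $\Sigma_2$ and $\Sigma_3$ are preserved.
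\end{remark}

\section{Weyl distribution of the left eigenvalues}\label{sec:weyl}

\subsection{The limiting measure and the main theorem}

The measure $\mu_f$ is carried by the regular points. On $\Sigma_2(f)$ it is
\begin{equation}\label{eq:mu2}
d\mu_f=\frac1{2\pi^2}\,\bigl|d\theta_p\wedge d\theta_{p+1}\bigr| .
\end{equation}

Consider next a regular triple point with $J=\{p-1,p,p+1\}$. By Lemma~\ref{lem:kappa}(b), the planes $L_j(\CC)$, $j\in J$, are pairwise complementary. So the kernel of $\bigoplus_{j\in J}L_j:\CC^3\to\HH$ is a plane that projects isomorphically onto each of the three coordinates. Let $\xi(\lambda,s)$ be its element with middle coordinate $e^{\I s}$, and put $\gamma=\Log\xi$. With $dS$ denoting surface area, we set
\begin{equation}\label{eq:mu3}
d\mu_f=\frac1{(2\pi)^3}\left(\int_0^{2\pi}\bigl|\det[DG\mid\partial_s\gamma]\bigr|\,ds\right)\frac{dS}{|\nabla\rho_1\wedge\nabla\rho_2|}.
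\end{equation}
Where $J=\{p,p+1,p+2\}$, we use the same formula for the symbol $f(1/z)$.

The density \eqref{eq:mu2} is positive by Definition~\ref{def:reg}(a). The density \eqref{eq:mu3} is positive too. Indeed, each coordinate of $\xi(\lambda,\cdot)$ runs once around an ellipse centered at $0$. Hence, for some $\epsilon\in\{\pm1\}^3$,
\begin{equation}\label{eq:wind}
\int_0^{2\pi}\det[DG\mid\partial_s\gamma]\,ds=2\pi\det[DG\mid(0,0,\epsilon)]\ne0 .
\end{equation}

\begin{theorem}[Quadratic Weyl law]\label{thm:main}
Let $p,q\ge1$ and $p+q\ge3$. For almost every symbol $f=\sum_{k=-p}^qa_kz^k$, all the sets $\spl(T_n(f))$ are finite and the following hold.
\begin{enumerate}
\item[(a)] $\Sigma(f)$ has pure dimension two, and $\mu_f$ is a finite nonzero measure with support $\Sigma(f)$.
\item[(b)] For every continuous $\phi:\HH\to\RR$,
\[
\lim_{n\to\infty}\frac1{n^2}\sum_{\lambda\in\spl(T_n(f))}\phi(\lambda)=\int\phi\,d\mu_f ,
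\]
where each left eigenvalue is counted once. In particular, $\#\spl(T_n(f))\sim\mu_f(\HH)\,n^2$.
\item[(c)] $\spl(T_n(f))\to\Sigma(f)$ in the Hausdorff metric.
\end{enumerate}
\end{theorem}
\pf{app:weyl}

\subsection{Counting estimates}

The theorem rests on three counting statements. Write $\mu_n=n^{-2}\sum_{\lambda\in\spl(T_n(f))}\delta_\lambda$.

\begin{lemma}[Bounded count per period]\label{lem:cells}
There is a constant $C=C(p,q)$ with the following property. Let $\spl(T_n(f))$ be finite, and fix a cube in $\RR^m$ of side $\delta\ge1/n$. Then there are at most $C(n\delta)^m$ left eigenvalues $\lambda$ for which the classes of $P_\lambda$ can be listed with $(\theta_1,\dots,\theta_m)$ in that cube.
\end{lemma}

\begin{proposition}[Local law]\label{prop:local}
For almost every $f$, each regular point has a neighborhood $O$ such that $\int\phi\,d\mu_n\to\int\phi\,d\mu_f$ for all $\phi\in C_c(O)$.
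\end{proposition}

\begin{proposition}[No concentration at singular points]\label{prop:tight}
For almost every $f$,
\[
\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \mu_n\bigl\{\lambda:\dist(\lambda,B(f))\le\varepsilon\bigr\}=0 .
\]
\end{proposition}
\noindent\emph{See Appendix~\ref{app:weyl} for the three proofs.}

\section{Worked examples}\label{sec:ex}

For four diagonals, the limiting set lies in the union of a hyperplane and a sphere. The normalization of moduli below can always be reached by replacing $f(z)$ with $tf(rz)$ for some $t,r>0$, which multiplies the left spectrum by $t$.

\begin{proposition}[Four diagonals]\label{prop:four}
Let $f=a_{-1}z^{-1}+a_1z+a_2z^2$, where $a_{-1},a_1,a_2$ are linearly independent over $\RR$ and $|a_{-1}|=|a_2|=1$. A point $\lambda$ with $|z_1|=|z_2|<|z_3|$ belongs to $\Sigma(f)$ if and only if it lies in the real span of $a_{-1},a_1,a_2$. The points with $|z_1|=|z_2|=|z_3|$ satisfy
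\[
\langle\lambda,a_{-1}\rangle=-\langle a_1,a_2\rangle,\qquad|\lambda+a_2|=|a_1-a_{-1}| .
\]
\end{proposition}

For three diagonals we have $U=V=1$, so the defect vanishes identically and one equation is lost.

\begin{proposition}[Three diagonals]\label{prop:tri}
Let $p=q=1$, with $a_{-1},a_1$ linearly independent over $\RR$. There is $c>0$ such that $\spl(T_n(f))$ contains at least $cn^2$ disjoint circles for all large $n$.
\end{proposition}

Finally, let $S$ be the cyclic shift of order $n$. The circulant $C_n(f)=\sum a_kS^k$ differs from $T_n(f)$ by a matrix of rank at most $m$. The next formula is a left-spectral counterpart of the block diagonalization in \cite{PN,LLS}.

\begin{proposition}[Circulants]\label{prop:circ}
We have $\spl(C_n(f))=\{f(\zeta):\zeta\in\HH,\ \zeta^n=1\}$. These sets converge in the Hausdorff metric to $\{f(\zeta):|\zeta|=1\}$, which has dimension three for almost every $f$.
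\end{proposition}
\noindent\emph{See Appendix~\ref{app:weyl} for the three proofs.}

\section{Conclusions and open problems}\label{sec:concl}

For almost every scalar banded symbol with $p,q\ge1$ and $p+q\ge3$, we have found the limiting set, the asymptotic number and the distribution of the left eigenvalues. All three are determined by the factorizations of $f-\lambda$ in $\HH[z]$. The following questions remain open.
\begin{itemize}
\item Hermitian symbols and complex symbols form null sets. Theorem~\ref{thm:loc} applies to them, but Theorem~\ref{thm:main} does not. What are their distribution laws?
\item Is there a law for the block, multilevel and merely integrable symbols of \cite{LLS}?
\item What is the rate of convergence in Theorem~\ref{thm:main}? Can the local equation \eqref{eq:red} be turned into a fast algorithm for the left spectrum?
\end{itemize}

\appendix

\section{Results from real geometry used in the paper}\label{app:tools}

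We write $Z^\delta$ for the closed $\delta$-neighborhood of a set $Z$. The letters $C,c,\alpha$ denote positive constants that may change from line to line.

\begin{enumerate}
\item[(A1)] \emph{Dimension and generic fibers} \cite[\S\S2.8, 9.3]{BCR}. If $Z\neq\varnothing$ is semialgebraic, then $\dim(\bar Z\setminus Z)<\dim Z$. Let $Z\subset\RR^k\times\RR^4$ be semialgebraic of codimension at least $r$. Then, for almost every $t\in\RR^k$, the fiber $Z_t$ has dimension at most $4-r$ (it is empty if $r>4$), and $(\bar Z)_t=\overline{Z_t}$.

\item[(A2)] \emph{\L ojasiewicz inequality} \cite[\S2.6]{BCR}. Let $Z\subset\RR^D$ be nonempty, closed and semialgebraic. Let $g$ be semialgebraic, continuous and positive on $\RR^D\setminus Z$. Then $g\ge c\dist(\cdot,Z)^\alpha$ on each bounded subset of $\RR^D\setminus Z$.

\item[(A3)] \emph{Tube volumes} \cite{Won}. Let $Z\subset\RR^D$ be semialgebraic of codimension at least $k$, and let $0<\delta\le r$. The intersection of $Z^\delta$ with a ball of radius $r$ has volume at most $C_Z\delta^kr^{D-k}$. Consequently it is covered by $C_Z(r/\delta)^{D-k}$ balls of radius $\delta$. (Apply \cite{Won} to the Zariski closure.)

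\item[(A4)] \emph{Uniform finiteness} \cite{vdDM}. The real field with the exponential function and the restricted analytic functions is o-minimal. In particular, the finite members of a family of sets definable in this structure have bounded cardinality.

\item[(A5)] \emph{Generic bi-Lipschitz triviality} \cite[\S1]{Par}; see also \cite{Mos}. Let $X_1,\dots,X_r\subset X_0\subset\RR^D$ be compact semialgebraic sets, and let $\varphi:\RR^D\to\RR^k$ be polynomial. For almost every $t\in\RR^k$, there are a neighborhood $O$ of $t$ and a bi-Lipschitz homeomorphism
\[
H:O\times\bigl(X_0\cap\varphi^{-1}(t)\bigr)\to X_0\cap\varphi^{-1}(O),\qquad H(t,\cdot)=\mathrm{id},
\]
that maps $O\times(X_i\cap\varphi^{-1}(t))$ onto $X_i\cap\varphi^{-1}(O)$ for each $i$. This is the Lipschitz isotopy lemma for a Lipschitz stratification compatible with the $X_i$. It applies at each $t$ that is a regular value of $\varphi$ on all strata, and hence at almost every $t$ by Sard's theorem.
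\end{enumerate}

\section{Proofs of the preliminary results}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:coprime}]
The real polynomials $A\s$ and $B\s$ are relatively prime, and $B\s$ annihilates the left module $E=\HH[z]/\HH[z]B$. So $A\s$ acts invertibly on $E$.

(a) The left ideal generated by $AB$ and $B\s$ contains $A\s B$ and $B\s B$, so it equals $\HH[z]B$. This gives uniqueness. If $\dot AB+A\dot B=0$ with $\deg\dot B<\deg B$, then $A\s\dot B=0$ in $E$, and so $\dot B=\dot A=0$. The inverse function theorem gives analyticity.

(b) Since $\bar AA=A\s$, the element $A$ generates $E$. Hence $z^kA$, $0\le k<\deg B$, is a basis of $E$ over $\HH$. The annihilator of $A$ is therefore generated by a monic $B^A$ of degree $\deg B$, whose coefficients solve a nonsingular linear system. Since $B\s$ divides $(B^A)\s A\s$, the classes of $B^A$ and $B$ agree. The last two formulas follow from the description of $B^A$ as an annihilator.
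\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lac}]
For a row vector $x=(x_i)$, put $X=\sum x_iz^{n-1-i}$. The coefficient of $z^{N-1-j}$ in $XP_\lambda$ is the $j$th entry of $x(T_n(f)-\lambda I)$. So this row vanishes exactly when $XP_\lambda$ has the form \eqref{eq:W}. Every left multiple of $P_\lambda$ of that form has a quotient of degree less than $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
(a) The equality $Q_-\s=Q_+\s$ says that $\Re b$, $|b|^2+2\Re c$, $\langle b,c\rangle$ and $|c|$ are the same for the two signs. If $|b_-|=|b_+|$, the triples $(1,b_\pm,c_\pm)$ therefore have the same Gram matrix. They then differ by a rotation of the imaginary quaternions, which is a conjugation. The converse is clear.

(b) Let $j\in\{p,p+1\}$, and put
\[
\nu_j^-=U(\zeta_j)\nu_jU(\zeta_j)^{-1},\qquad\nu_j^+=V(\zeta_j)\nu_jV(\zeta_j)^{-1},\qquad t_\pm=\langle\nu_p^\pm,\nu_{p+1}^\pm\rangle .
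\]
Since $\deg U<p$, we have $U(\zeta_p)e_p=-U(\zeta_{p+1})e_{p+1}=:e$. Thus $L_j(\CC)e^{-1}$ is the plane $\{h:\nu_j^+h=h\nu_j^-\}$. The skew operator $h\mapsto\frac12(\nu_j^+h+h\nu_j^-)$ is a quarter turn on this plane and vanishes on its orthogonal complement. So it represents a unit bivector of the plane. Left and right multiplications by imaginary quaternions represent the self-dual and the anti-self-dual bivectors. Hence the wedge product of the two unit bivectors is $\pm\frac12(t_+-t_-)$. It follows that the determinant is $t_+-t_-$ times a nowhere vanishing analytic function.

By (P1), the roots of $Q_\pm$ are $\zeta_j^\pm=\Re z_j+\nu_j^\pm\Im z_j$. Therefore
\[
|b_\pm|^2=\frac{|(\zeta^\pm_{p+1})^2-(\zeta^\pm_p)^2|^2}{|\zeta^\pm_{p+1}-\zeta^\pm_p|^2}=g(t_\pm),
\]
where $g$ is a fractional linear function that depends only on $z_p,z_{p+1}$ and has no pole in $[-1,1]$. It is not constant, since $g(1)=|z_p+z_{p+1}|^2\ne|z_p+\bar z_{p+1}|^2=g(-1)$. So $\kappa$ is also $t_+-t_-$ times a nowhere vanishing analytic function.

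If the rank is two, the planes coincide. Then $\nu_p^-=\pm\nu_{p+1}^-$, and so $b_-$ and $c_-$ commute.
\end{proof}

\section{Proofs of the results on the limiting set}\label{app:set}

By Remark~\ref{rem:sym} we may assume that $q\ge2$, $a_q=1$ and $a_0=0$. Then $(f,\lambda)\mapsto P_\lambda$ identifies the pairs $(f,\lambda)$ with the set $\cP\subset\HH^{m-1}\times\HH$ of monic polynomials of degree $m$ with nonzero constant term.

We also use the coordinates $y\in\HH^m$ of (P2), with $z_j$ the class of $y_j$. The map $\Pi$ is proper. By Lemma~\ref{lem:coprime}(a), it is a local diffeomorphism where $\Pi(y)$ is simple. Let
\[
\cK=\{y\in\HH^m:\text{ the groups \eqref{eq:groups} are not disjoint, or they are disjoint and }\kappa=0\}.
\]
This set is closed and semialgebraic. Let $\Delta(y)$ be the least distance between two of the $2m$ roots of $\Pi(y)\s$, listed with multiplicity. Call $y$ \emph{ordered} if $|y_1|\le\dots\le|y_m|$. For ordered $y$, with the convention $y_0=0$, put
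\[
\rho=\log\frac{|y_{p+1}|}{|y_p|},\qquad
\tau=\min\Bigl(\log\frac{|y_p|}{|y_{p-1}|},\ \log\frac{|y_{p+2}|}{|y_{p+1}|}\Bigr),\qquad
\Gamma=2+\min\Bigl(n,\frac1\Delta\Bigr).
\]

\subsection*{Localization}

\begin{lemma}\label{lem:quant}
Fix $f$. If $\lambda\in\spl(T_n(f))$ and $P_\lambda=\Pi(y)$ with $y$ ordered, then
\begin{equation}\label{eq:quant}
e^{N\rho}\le C\Gamma^{4m},\qquad e^{N\tau}\dist(y,\cK)^\alpha\le C\Gamma^{4m},
\end{equation}
with constants independent of $n$, $\lambda$ and $y$.
\end{lemma}

\begin{proof}
Since $\lambda$ is bounded, the $|y_j|$ are bounded above and below. So all monic right divisors of $P_\lambda$ have bounded coefficients. Take $W$ as in \eqref{eq:W}, and let $\|\cdot\|$ be the Euclidean norm of the coefficients.

Let $B$ be a monic right divisor of $P_\lambda$ whose classes have largest modulus $r$, and let $\omega=\rem(z^N,B\s)$. The divided differences of $z^N$ at the roots of $B\s$ are bounded both by $Cn^{2m}r^N$ and by $C(1+1/\Delta)^{2m}r^N$. Newton's interpolation formula gives $\|\omega\|\le C\Gamma^{2m}r^N$. As $B$ right-divides $W_0+\omega W_1$, we obtain
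\[
\|\rem(W_0,B)\|\le C\Gamma^{2m}r^N\|W_1\| .
\]
If $r'$ is the smallest modulus of a class of $B$, the same argument applied to $z^{-N}$ gives
\[
\|\rem(W_1,B)\|\le C\Gamma^{2m}(r')^{-N}\|W_0\| .
\]
Use the first bound for a divisor with classes $z_1,\dots,z_p$, and the second for a divisor with classes $z_{p+1},\dots,z_m$. These have degrees $p$ and $q$, so
\[
\|W_0\|\le C\Gamma^{2m}|z_p|^N\|W_1\|,\qquad\|W_1\|\le C\Gamma^{2m}|z_{p+1}|^{-N}\|W_0\| .
\]
Hence $W_0$ and $W_1$ are both nonzero, and the first inequality in \eqref{eq:quant} holds.

For the second, we may assume $y\notin\cK$, so that $(U,Q,V)$ is defined. The same bounds give
\[
\|\rem(W_0,U)\|\le\eta\|W_0\|,\qquad\|\rem(W_1,V)\|\le\eta\|W_1\|,\qquad\eta:=C\Gamma^{4m}e^{-N\tau}.
\]
If $\eta\ge1/2$, there is nothing to prove. Otherwise $W_0=u\tilde U$ and $W_1=v\tilde V$, where $u,v$ are nonzero quaternions and $\tilde U=U+O(\eta)$, $\tilde V=V+O(\eta)$ are monic of degrees $p-1$, $q-1$.

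Now $Q$ right-divides $u\tilde U+z^Nv\tilde V$. If $(\tilde U,Q,\tilde V)\in\cG$, then $Q^{u\tilde U}=Q^{v\tilde V}$, and so the defect of this triple vanishes. In either case, $(U,Q,V)$ is within $C\eta$ of the complement of the open set $\{\kappa\ne0\}\subset\cG$ in the space of all monic triples. The distance to that complement is a positive, continuous, semialgebraic function of $y\notin\cK$. By (A2), $\dist(y,\cK)^\alpha\le C\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
The set $\Sigma(f)$ is semialgebraic. It is closed, because the conditions $\#J=2$, $\kappa\ne0$ define a relatively open subset of $\{|z_p|=|z_{p+1}|\}$. If $|\lambda|>\sum|a_k|$, then $z^p(tf-\lambda)$ has no root of modulus one for $0\le t\le1$. As for $t=0$, it has exactly $p$ classes in the open unit disc, and so $\lambda\notin\Sigma(f)$. Thus $\Sigma(f)$ is compact.

Let $\lambda$ be a limit of left eigenvalues of $T_n(f)$ along a sequence $n\to\infty$. Along a subsequence, their ordered factorizations converge to an ordered factorization $y$ of $P_\lambda$. Since $\Gamma\le n+2$, \eqref{eq:quant} shows that $\rho(y)=0$, and that $\tau(y)=0$ or $y\in\cK$. This means that $\lambda\in\Sigma(f)$. The left spectra are uniformly bounded, and they are nonempty by Wood's theorem \cite{Wood}. The remaining assertions follow.
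\end{proof}

\subsection*{Finiteness}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Fix $n$. By (A1), it suffices to show that the $P\in\cP$ that right-divide some nonzero $W$ of the form \eqref{eq:W} form a set of dimension at most $4m-4$. As seen above, $W_0$ and $W_1$ are nonzero. Write the four real components of $W$ as $u_i+v_iz^N$, with $\deg u_i<p$ and $\deg v_i<q$.

\emph{Case 1: all the polynomials $u_iv_j-u_jv_i$ vanish.} Then $W=A\,(u+vz^N)$, where $A\in\HH[z]$ has some degree $g$, and $u,v$ are real with $\deg u<p-g$ and $\deg v<q-g$. Up to a scalar, $u+vz^N$ depends on $m-2g-1$ parameters. Since $P\s$ divides $A\s(u+vz^N)^2$, at least $m-g$ classes of $P$ are roots of $u+vz^N$. The corresponding $y_j$ lie on finitely many spheres of dimension at most two. So these $P$ form a set of dimension at most
\[
(m-2g-1)+2(m-g)+4g=3m-1\le4m-4 .
\]

\emph{Case 2: some $u_iv_j-u_jv_i$ is nonzero.} Let $R$ be the largest monic real divisor of $W$ that has no real root, and let $d(W)=\deg R$. Since $R$ divides $u_iv_j-u_jv_i$, we have $d:=d(W)\le m-2$. Since $R(0)\ne0$, divisibility by $R$ imposes at least $\min(d,\max(p,q))\ge d/2$ independent linear conditions on each component of $W$. Hence, modulo left multiplication by nonzero quaternions, these $W$ form a set of dimension at most
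\[
d+4(m-d/2)-4=4m-4-d .
\]

It remains to show that, for any nonzero $W\in\HH[z]$, the monic right divisors of a given degree form a set of dimension at most $d(W)$. We use induction on that degree, writing $W=W'(z-y_1)$. Always $d(W')\le d(W)$. By (P3), all but finitely many roots $y_1$ lie on the two-spheres of roots of the irreducible real quadratic factors $\chi$ of $W$. For such a root, write $W=\chi^kW''$ with $\chi\nmid W''$. Then $W'=\chi^{k-1}W''(z-\bar y_1)$. The polynomial $\chi$ divides $W''(z-\bar y_1)$ only if $W''(y_1)=0$, and this holds for at most one point of the sphere. So, outside a finite set, $y_1$ ranges over a set of dimension at most two and $d(W')\le d(W)-2$. This completes the induction.
\end{proof}

\subsection*{Generic geometry}

Varying $\lambda$ means varying $P$ in a direction $\dot P=hz^p$, $h\in\HH$. Write $\langle P,h\rangle=\sum\langle p_k,h\rangle z^k$. Then $P\s$ varies by $2z^p\langle P,h\rangle$, so a simple root $w$ of $P\s$ varies by
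\begin{equation}\label{eq:dz}
\dot w=-2w^p\,\frac{\langle P,h\rangle(w)}{(P\s)'(w)} .
\end{equation}

In the next lemma, $z_p$ and $z_{p+1}$ are the classes of $Q$, and the groups are not ordered by modulus. Let
\[
\cX=\{(U,Q,V)\in\cG:\ |z_p|=|z_{p+1}|,\ \kappa=0,\ Q\notin\RR[z]\}.
\]
Let $\cX^\circ\subset\cX$ be the subset where the following four conditions hold:
\begin{enumerate}
\item[(i)] $P$ is simple;
\item[(ii)] no product of two roots of $(UV)\s$, equal or not, is $|z_p|^2$;
\item[(iii)] $b_-c_-\ne c_-b_-$;
\item[(iv)] the Jacobian of $(\rho,\kappa,\theta_p,\theta_{p+1})$ with respect to $\lambda$ is nonzero.
\end{enumerate}
Condition (ii) implies that no class of $UV$ has modulus $|z_p|$. By (iv), $\cX^\circ$ is a manifold of codimension two.

\begin{lemma}\label{lem:X}
$\cX^\circ$ is dense in $\cX$. Consequently $\cX\setminus\cX^\circ$ has codimension at least three.
\end{lemma}

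\begin{proof}
\emph{Step 1: a parametrization of $\cX$.} Let $\cA$ be the connected analytic manifold of tuples $(x,x',U,\omega,A)$, where
\begin{itemize}
\item $x,x'$ are nonreal quaternions of equal modulus;
\item $U$ is monic of degree $p-1$;
\item $\omega\in\RR[z]$ has degree at most $3$;
\item $A\in\HH[z]$ has degree at most $q-3$ (so $A=0$ if $q=2$).
\end{itemize}
Put $Q=(z-x')(z-x)$ and $\tilde V=\rem(\omega U,Q)+AQ$. Let $v$ be the coefficient of $z^{q-1}$ in $\tilde V$, and set $\psi=(U,Q,v^{-1}\tilde V)$. We restrict $\psi$ to the set where $v\ne0$, the triple lies in $\cG$, $Q$ is not real, and $\omega$ is coprime to $Q$. This set is the complement of the zero set of an analytic function. By Lemmas~\ref{lem:coprime}(b) and \ref{lem:kappa}(a), $\psi$ takes values in $\cX$. We claim that its image is dense in $\cX$.

Let $(U,Q,V)\in\cX$, and suppose first that $Q$ has no real root. Regard $E=\HH[z]/\HH[z]Q$ as a complex vector space of complex dimension four. The minimal polynomial of $z$ on $E$ is real, because $z$ commutes with $\J$. It divides $Q\s$ and is a left multiple of $Q\notin\RR[z]$, so it equals $Q\s$. Hence every module endomorphism of $E$ is a complex polynomial in $z$ of degree at most three. This polynomial is real, because the endomorphism commutes with $\J$. Since $\kappa=0$, we have $Q^U=Q^{hV}$ for some $h\neq0$. So some automorphism of $E$ maps $U$ to $hV$, that is, $hV=\omega U$ in $E$. Thus the triple is in the image of $\psi$.

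Suppose next that $Q$ has a real root $t$ and a nonreal root $\zeta$. Choose $h$ with $hV(\zeta)=U(\zeta)$, and put $w=U(t)^{-1}hV(t)$. Choose $\nu$ with $\nu^2=-1$ and $w\in\RR+\RR\nu$. Let $Q_\varepsilon$ be the monic quadratic with roots $\zeta$ and $t_\varepsilon=te^{\varepsilon\nu}$. Adding to $hV$ a polynomial of degree at most one and of size $O(\varepsilon)$, we obtain $\tilde V_\varepsilon$ with $\tilde V_\varepsilon(\zeta)=U(\zeta)$ and $\tilde V_\varepsilon(t_\varepsilon)=U(t_\varepsilon)w$. There is a real $\omega$ of degree at most three with $\omega(\zeta)=1$ and $\omega(t_\varepsilon)=w$. Then $Q_\varepsilon$ right-divides $\tilde V_\varepsilon-\omega U$. Letting $\varepsilon\to0$, we see that the triple is a limit of points of the image. This proves the claim.

Since $\cA$ is connected, we obtain the following principle.
\begin{quote}
$(*)$ Consider a rational function of the real coordinates of $U,Q,V,z_p,z_{p+1}$. If it is defined and nonzero at one point of the image of $\psi$, then it is defined and nonzero on a dense subset of $\cX$.
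\end{quote}
In view of \eqref{eq:dz}, conditions (i)--(iv) together express the nonvanishing of such a function. So it suffices to find one point of $\cX^\circ$.

\emph{Step 2: a point of $\cX^\circ$.} Take $Q=(z-\J)(z-e^{\I\pi/3})=z^2+bz+c$, for which $bc\ne cb$. Take $U$ and $V$ real, with $R=UV$ having distinct real roots $t_1,\dots,t_{m-2}$. Then $P=RQ$ and $Q_\pm=Q$, so the triple lies in $\cX$ and satisfies (iii). It satisfies (ii) for generic $t_i$. We show that it satisfies (iv) for generic $t_i$.

Differentiate $P=AQ_-U$ in the direction $hz^p$ and divide by $R$:
\[
h\,\frac{z^p}{R}=\frac{\dot A}{V}\,Q+\dot Q_-+Q\,\frac{\dot U}{U}.
\]
Put $r_i=t_i^p/R'(t_i)$. The residues of $\dot A/V$ are $r_ihQ(t_i)^{-1}$, and those of $\dot U/U$ are $r_iQ(t_i)^{-1}h$. Let $r_\infty$ be the coefficient of $z$ in the expansion of $z^p/R$ at infinity. Comparing the coefficients of $z$ at infinity gives
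\[
\dot b_-=r_\infty h-\sum_{V(t_i)=0}r_ihQ(t_i)^{-1}-\sum_{U(t_i)=0}r_iQ(t_i)^{-1}h .
\]
For $\dot b_+$, the roles of $U$ and $V$ are exchanged. We have $Q(t)^{-1}=(t^2+\bar bt+\bar c)/Q\s(t)$ and $\langle b,h\bar b-\bar bh\rangle=0$. Therefore
\[
\dot\kappa=2\,\langle b,h\bar c-\bar ch\rangle\sum_i\frac{\pm\,t_i^p}{R'(t_i)\,Q\s(t_i)},
\]
with the plus sign for the roots of $V$. The sum is a nonzero rational function of the $t_i$, since exactly one term has a pole at $t_1=\I$. So, for generic $t_i$, we have $\dot\kappa=0$ exactly when $h$ lies in the real span of $1,b,c$.

Now suppose that $\dot\rho=\dot\theta_p=\dot\theta_{p+1}=0$. Then there is a real $\sigma$ with $\dot w=\sigma w$ at all four roots $w$ of $Q\s$. By \eqref{eq:dz},
\[
\sigma\,w^{1-p}R(w)=-2\,\frac{\langle Q,h\rangle(w)}{(Q\s)'(w)} .
\]
The sum of the right side over the four roots is zero, because $\deg\langle Q,h\rangle\le2$. The sum $\sum_ww^{1-p}R(w)$ is nonzero for generic $t_i$, because the coefficient of $z^{p-1}$ in $R$ enters it with weight four. Hence $\sigma=0$ and $\langle Q,h\rangle=0$. So $h$ is orthogonal to $1,b,c$. If also $\dot\kappa=0$, then $h=0$. This proves (iv).

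Near this triple, $\cX$ is a manifold of codimension two on which (ii)--(iv) hold. There, (i) fails only if $UV$ is not simple. That is a condition of codimension at least two on $(U,V)$, independent of the condition $|z_p|=|z_{p+1}|$ on $Q$. So some nearby point of $\cX$ also satisfies (i). The last assertion of the lemma follows from (A1).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geom}]
The monic polynomials with a real quadratic factor have codimension six. So (a) follows from (A1).

Consider the simple $P\in\cP$ with $|z_p|=|z_{p+1}|$ and $\#J=3$. They form a manifold $\cS_3$ of codimension two. By Lemma~\ref{lem:X} and condition (ii), the points of $\cS_3$ where $\kappa=0$ for some ordering have codimension at least three. We claim that each of the conditions
\begin{equation}\label{eq:nonres}
\det[DG\mid(0,0,\epsilon)]\ne0,\qquad d\rho_1\wedge d\rho_2\wedge d(l\cdot\theta)\ne0\qquad(\epsilon\in\{\pm1\}^3,\ l\in\ZZ^3\setminus\{0\})
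\end{equation}
also fails only on a semialgebraic subset of $\cS_3$ of codimension at least three in $\cP$. Here the differentials are taken with respect to $\lambda$.

By (P2), every point of $\cS_3$ is $\Pi(y)$ for some $y$ in the connected analytic manifold
\[
\{y\in(\HH\setminus\RR)^3\times\HH^{m-3}:|y_1|=|y_2|=|y_3|\},
\]
with $G$ built from the classes of $y_1,y_2,y_3$. By \eqref{eq:dz}, after clearing denominators, each condition in \eqref{eq:nonres} is the nonvanishing of an analytic function on this manifold. So it suffices to verify each condition at one point.

Take $P=z^{p-1}(z-t)^{q-2}P_*$, where $t$ is real and large, and
\[
P_*=(z-\J)(z^2+\I)=z^3-\J z^2+\I z+\K .
\]
The classes of $P_*$ are $e^{\I\pi/4}$, $\I$, $e^{3\I\pi/4}$. Dividing $P$ by $(-t)^{q-2}$ only rescales $DG$. Letting $t\to\infty$ in \eqref{eq:dz}, we see that it suffices to treat the variations $\dot P_*=hz$.

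The coefficients of $P_*$ form a basis of $\HH$. So the variation of $P_*\s$ is an arbitrary combination of $z,z^2,z^3,z^4$. The variations of the three classes are therefore exactly those that preserve $\prod|z_j|$ and $\sum\Re z_j$ to first order. Hence $DG$ is injective, and its image meets $\{0\}^2\times\RR^3$ in the plane $\sum\dot\theta_j\sin\theta_j=0$. The normal $(1,\sqrt2,1)$ to this plane is orthogonal to no $\epsilon$ and parallel to no $l$. This proves the claim, and (c) follows from (A1).

Let $\cS\subset\cP$ be the set of pairs $(f,\lambda)$ with $\lambda\in\Sigma(f)$. A point of $\cS$ with $\#J=2$ and without a real quadratic factor is a limit of regular double points, by Lemma~\ref{lem:X}. A point of $\cS$ with $\#J\ge3$ is a limit of points of $\cS_3$, as one sees by perturbing the $y_j$. By the above, it is then a limit of regular triple points. Now (b) follows from (a) and the last statement in (A1).
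\end{proof}

\section{Proofs of the distribution results and of the examples}\label{app:weyl}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
By Lemma~\ref{lem:lac}, $\lambda$ is a left eigenvalue if and only if $P_\lambda$ right-divides $W_0+\omega W_1$ for some nonzero pair $(W_0,W_1)$ with the degrees in \eqref{eq:W}, where $\omega=\rem(z^N,P_\lambda\s)$. The polynomial $\omega$ has degree less than $2m$. It is determined by the Hermite conditions
\[
z_j^i\,\omega^{(i)}(z_j)=N(N-1)\cdots(N-i+1)\,z_j^N ,
\]
where $i$ is less than the multiplicity of $z_j$ in $P_\lambda\s$. So the criterion is one fixed semialgebraic condition on $f$, $\lambda$, $N$, the $z_j$ and the $z_j^N$.

Fix $k\in\ZZ^m$ and require that $0\le N\theta_j-2\pi k_j\le2\pi$ for all $j$. Then
\[
z_j^N=\exp(N\log|z_j|)\,e^{\I(N\theta_j-2\pi k_j)},
\]
and only the restrictions of the sine and cosine to $[0,2\pi]$ occur. Treating $f$, $N$ and $k$ as real parameters, we obtain a definable family of subsets of $\HH$. By (A4), each $k$ accounts for a bounded number of left eigenvalues. The given cube involves at most $C(n\delta)^m$ values of $k$.
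\end{proof}

\subsection*{The local law}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $f$ satisfy the conclusions of Theorem~\ref{thm:finite} and Proposition~\ref{prop:geom}, and let $\lambda_0$ be regular. This proof does not use the normalization of Appendix~\ref{app:set}. So, by Remark~\ref{rem:sym}, we may assume that $p+2\notin J:=J(\lambda_0)$. We work in a small neighborhood of $\lambda_0$, with $n$ large. Call a function \emph{negligible} if its $C^1$ norm is $O(e^{-cN})$.

\emph{Step 1: reduction to one quaternion equation.} By Lemma~\ref{lem:lac}, $\lambda$ is a left eigenvalue exactly when the $m\times m$ system
\[
\sum_j\zeta_j^kw_j=0\quad(0\le k<p),\qquad\sum_j\zeta_j^{k}\zeta_j^Nw_j=0\quad(0\le k<q)
\]
has a nonzero solution. Since $V$ is monic of degree $q-1$, the last equation can be replaced by $\sum_{j\le p+1}V(\zeta_j)\zeta_j^Nw_j=0$. The other $q-1$ equations of the second group give
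\[
w_j=\zeta_j^{-N}\sum_{i\le p+1}M_{ji}\,\zeta_i^Nw_i\qquad(j\ge p+2),
\]
where the $M_{ji}$ are analytic in $\lambda$ and independent of $N$. The coefficients of the $w_i$ here are negligible. The first $p$ equations then give $w_j=(e_j+\text{negligible})\,w_{p+1}$ for $j\le p+1$. We substitute this into the last equation and shrink the neighborhood. We find that $\lambda\in\spl(T_n(f))$ if and only if
\begin{equation}\label{eq:red}
L(\lambda)Z_N(\lambda)=E_N(\lambda),\qquad L=\bigoplus_{j\in J}L_j,\qquad Z_N=|z_p|^{-N}(z_j^N)_{j\in J},
\end{equation}
where $E_N$ is negligible. Below, $E_N'$ and $E_N''$ are also negligible.

\emph{Step 2: double points.} By Lemma~\ref{lem:kappa}(b), there are invertible analytic matrices $M_1,M_2$ with $M_1LM_2=\diag(1,1,1,\kappa)$. Let $\xi(\lambda)\in\CC^2$ be the last column of $M_2$. At $\lambda_0$ it spans $\ker L$, and both of its coordinates are nonzero because the $L_j$ are injective. Equation \eqref{eq:red} says that, for some real $t$,
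\[
Z_N=t\,\xi+E_N',\qquad t\,\kappa=E_N'' .
\]
Here $Z_N=(e^{\I N\theta_p},e^{N\rho+\I N\theta_{p+1}})$. Its first coordinate has modulus one, which leaves exactly two choices $t=\pm1/|\xi_1|+\text{negligible}$. For each choice, we take logarithms in the first equation and divide by $N$. The system becomes
\[
F_N^\pm(\lambda)\in\{0\}^2\times\tfrac{2\pi}N\ZZ^2,\qquad\text{where }F_N^\pm\to(\rho,\kappa,\theta_p,\theta_{p+1})\ \text{ in }C^1 .
\]
The two signs give disjoint solution sets. The limit map is a diffeomorphism near $\lambda_0$. So the $F_N^\pm$ are diffeomorphisms on a fixed neighborhood, and their inverses converge uniformly. Hence $\int\phi\,d\mu_n$ is, up to $o(1)$, the sum of two Riemann sums for $(2\pi)^{-2}\int\phi\,|d\theta_p\wedge d\theta_{p+1}|$. This gives \eqref{eq:mu2}.

\emph{Step 3: triple points, reduction to the torus.} Now \eqref{eq:red} says that $Z_N=\xi(\lambda,s)+E_N'(\lambda)$ for a unique $s\in\TT$, where the middle coordinate of $E_N'$ is zero. Equivalently,
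\[
NG(\lambda)=\gamma(\lambda,s)+\text{negligible}\qquad\text{in }\RR^2\times\TT^3 .
\]
Choose local coordinates $\lambda=(u,v)\in\RR^2\times\RR^2$ with $v=(\rho_1,\rho_2)$, and write $\gamma=(\gamma',\gamma'')\in\RR^2\times\TT^3$. By the contraction principle, the first two equations have a unique solution $v=v_N(u,s)$, and $Nv_N\to\gamma'(u,0,s)$ in $C^1$. The other three equations become
\[
\Psi_N(u,s):=N\theta(u,0)-\beta_N(u,s)=0\quad\text{in }\TT^3,
\]
where $\beta_N\to\beta:=(\gamma''-\partial_v\theta\,\gamma')|_{v=0}$ in $C^1$. Moreover, uniformly,
\[
N^{-2}|\det D\Psi_N|\to\Lambda:=\bigl|\det[\partial_u\theta\mid\partial_s\beta]\bigr|=\bigl|\det[D_{(u,v)}G\mid\partial_s\gamma]\bigr|_{v=0}.
\]
By \eqref{eq:wind} and analyticity, the zero set of $\Lambda$ is null. The measure \eqref{eq:mu3} equals $(2\pi)^{-3}(\int\Lambda\,ds)\,du$. So it suffices to prove that
\begin{equation}\label{eq:goal}
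N^{-2}\sum_{\Psi_N(u,s)=0}\phi(u,s)\to(2\pi)^{-3}\iint\phi\,\Lambda\,du\,ds
\end{equation}
for continuous $\phi$ with compact support. By Proposition~\ref{prop:geom}(c) and the Riemann--Lebesgue lemma,
\begin{equation}\label{eq:RL}
\int g(u)\,e^{\I Nl\cdot\theta(u,0)}\,du\to0\qquad(g\in L^1,\ l\in\ZZ^3\setminus\{0\}).
\end{equation}

\emph{Step 4: proof of \eqref{eq:goal}.} First let $\phi$ be $C^1$, with compact support in $\{\Lambda>0\}$. For $a\in\TT^3$, put $S_N(a)=N^{-2}\sum_{\Psi_N=a}\phi$. In the variables $(Nu,s)$, the differentials of the $\Psi_N$ are equicontinuous and have bounded inverses near the support of $\phi$. So the solutions of $\Psi_N=a$ in that support are uniformly separated in these variables, and there are $O(N^2)$ of them. They move with bounded speed when $a$ varies. Hence the functions $S_N$ are uniformly bounded and uniformly Lipschitz.

By the area formula,
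\[
\int_{\TT^3}S_N(a)e^{\I l\cdot a}\,da=\iint\phi\,\Lambda\,e^{-\I l\cdot\beta}e^{\I Nl\cdot\theta(u,0)}\,du\,ds+o(1).
\]
By \eqref{eq:RL}, this tends to zero for $l\ne0$. By the Arzel\`a--Ascoli theorem, $S_N$ converges uniformly to the constant $(2\pi)^{-3}\iint\phi\Lambda$. Taking $a=0$ proves \eqref{eq:goal} for such $\phi$.

It remains to control a neighborhood of $\{\Lambda=0\}$. Let $A\times I$ be a cube of small side $\eta$ in the variables $(u,s)$. Divide $A$ into $N^2$ squares of side $\eta/N$. Since $v_N=O(1/N)$, Lemma~\ref{lem:cells} shows that each square carries at most $C$ solutions. If a square carries a solution with $s\in I$, then on the whole square $N\theta(u,0)$ lies in a ball of radius $C\eta$ in $\TT^3$. This ball depends only on the cube. By \eqref{eq:RL} and Weyl's criterion, such points $u$ occupy an area of at most $C\eta^3|A|$ for large $N$. So the cube contains at most $C\eta^3N^2$ solutions for large $N$, with $C$ independent of the cube. A compact null set can be covered by finitely many cubes of arbitrarily small total volume. This proves \eqref{eq:goal} in general.
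\end{proof}

\subsection*{No concentration at singular points}

We return to the normalization of Appendix~\ref{app:set} and to the space $\HH^m=\RR^D$, $D=4m$, of the variables $y$. Besides $\cK$, we use the closed semialgebraic sets
\begin{gather*}
\cH=\{|y_p|=|y_{p+1}|\},\qquad\cT=\cH\cap\bigl(\{|y_{p-1}|=|y_p|\}\cup\{|y_{p+1}|=|y_{p+2}|\}\bigr),\\
\cD=\{\Delta=0\},\qquad\cD_0=\{y_p\text{ is similar to }y_{p+1}\}.
\end{gather*}
The sets $\cT$ and $\cD_0$ have codimension two. The set $\cK$ has codimension at least one, because $\kappa$ is a nonzero rational function by the proof of Lemma~\ref{lem:X}. Let $\cB$ be the closure of the union of
\[
\cH\cap\cK\cap\cD,\qquad\cT\cap\cD,\qquad\cT\cap\cK,\qquad\{y\notin\cD:\Pi(y)\text{ is a nonregular point of }\cS\}.
\]
It contains every ordered factorization of every $P_\lambda$ with $\lambda\in B(f)$.

\begin{lemma}\label{lem:B}
The set $\cB$, and in particular $\cK\cap\cD_0$, has codimension at least three.
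\end{lemma}

\begin{proof}
Counting equations shows that $(\cH\cap\cD)\setminus\cD_0$ and $\cT\cap\cD_0$ have codimension at least three. The same holds for the part of $\cD_0$ where some $y_j$ is real, or a second pair is similar, or $y_{p+1}=\bar y_p$. On the rest of $\cK\cap\cD_0$, and on $(\cT\cap\cK)\setminus\cD$, the map $y\mapsto(U,Q,V)$ is finite-to-one by (P3). It takes values in $\cX\setminus\cX^\circ$, so Lemma~\ref{lem:X} applies. Finally, the proof of Proposition~\ref{prop:geom} shows that the simple nonregular points of $\cS$ lie in the closure of the set of regular points. By (A1) they have codimension at least three, and $\Pi$ is a local diffeomorphism off $\cD$.
\end{proof}

Put $\cE_\delta=(\cH^\delta\cap\cK^\delta)\cup\cT^\delta$.

\begin{lemma}\label{lem:tube}
Let $\cC\subset\HH^m$ be a compact set on which $y_p$ and $y_{p+1}$ are never both real. Then
\[
\vol(\cE_\delta\cap\cB^\varepsilon\cap\cC)\le C\delta^2\varepsilon^c\qquad(0<\delta\le\varepsilon\le1).
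\]
\end{lemma}

\begin{proof}
By (A3) and Lemma~\ref{lem:B}, the set $\cB^\varepsilon\cap\cC$ is covered by $C\varepsilon^{3-D}$ balls of radius $\varepsilon$. In each of them, $\cT^\delta$ has volume at most $C\delta^2\varepsilon^{D-2}$. So $\cT^\delta$ contributes at most $C\delta^2\varepsilon$.

For $\cH^\delta\cap\cK^\delta$ we use the real translations $y\mapsto y+t(1,\dots,1)$. They correspond to the automorphisms $z\mapsto z-t$ of $\HH[z]$, so they preserve $\cK$ by Lemma~\ref{lem:kappa}(a). They also preserve $\cD_0$ and the function $\sigma=|\Re(y_{p+1}-y_p)|$. Along an orbit, $|y_{p+1}|^2-|y_p|^2$ is affine in $t$ with slope $\pm2\sigma$. So, in a bounded region, an orbit meets $\cH^\delta$ in a set of length at most $C\delta/\sigma$. Let $Z$ be a translation invariant set, and let $B_r\subset B_{2r}$ be concentric balls of radii $r$ and $2r$ in a bounded region. Fubini's theorem gives
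\begin{equation}\label{eq:fub}
\vol\bigl(Z\cap\cH^\delta\cap B_r\cap\{\sigma\ge\eta\}\bigr)\le\frac{C\delta}{\eta r}\,\vol(Z\cap B_{2r}).
\end{equation}
Take $Z=\cK^\delta$, $r=\varepsilon$ and $\eta=\sqrt\varepsilon$, use (A3), and sum over the covering balls. The region $\sigma\ge\sqrt\varepsilon$ contributes at most $C\delta^2\sqrt\varepsilon$.

Now let $\delta\le\eta\le\sqrt\varepsilon$. On $\cC$, the sum $\Im z_p+\Im z_{p+1}$ is bounded below. So a point of $\cH^\delta\cap\cC$ with $\sigma\le2\eta$ satisfies $|z_p-z_{p+1}|\le C\eta$. If it also lies in $\cK^\delta$, it belongs to the translation invariant set $Z_\eta=\cK^\delta\cap\cD_0^{C\eta}$.

By (A2), a bounded part of $Z_\eta$ lies within distance $r=C\eta^c$ of $\cK\cap\cD_0$, where $c\le1$. We apply (A3) three times. First, this part is covered by $Cr^{3-D}$ balls of radius $r$. Next, in each of these, $\cD_0^{C\eta}$ is covered by $C(r/\eta)^{D-2}$ balls of radius $\eta$. Finally, in each of the latter, $\cK^\delta$ has volume at most $C\delta\eta^{D-1}$. So a bounded part of $Z_\eta$ has volume at most $C\delta\eta^{1+c}$.

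It follows that the region $\sigma\le2\delta$ contributes at most $C\delta^{2+c}$. By \eqref{eq:fub}, applied with a fixed ball containing $\cC$, the region $\eta\le\sigma\le2\eta$ contributes at most $C\delta^2\eta^c$. Summing over $\eta=2^k\delta\le\sqrt\varepsilon$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
\emph{Step 1: passage to a single symbol.} For an integer $R$, let $X_0$ be the compact set of $y$ for which all coefficients of $\Pi(y)$ have modulus at most $R$. Apply (A5) to $X_0$, to its intersections with $\cH,\cK,\cT,\cB$, and to the map $\varphi$ that sends $y$ to the coefficients of $\Pi(y)$ other than those of $z^p$ and $z^m$. Almost every $f$ satisfies the conclusion of (A5) for all $R$, as well as the conclusions of Theorem~\ref{thm:finite} and Proposition~\ref{prop:geom}. Fix such an $f$, and take $R>1+\sum|a_k|$. The compact set
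\[
M=\Bigl\{y:\Pi(y)=P_\lambda\text{ for some }\lambda\text{ with }|\lambda|\le\sum|a_k|\Bigr\}
\]
lies in the interior of $X_0$.

Let $Z$ be one of $\cH,\cK,\cT,\cB$, and let $y\in M$ be close to $Z$. A nearest point of $Z$ has the form $H(t',x)$, with $x\in Z$ and $|x-y|\le C\dist(y,Z)$. Since $H(t,x)\in Z$ for all $t\in O$, we get
\[
\dist(H(t,y),Z)\le C\dist(y,Z)\qquad(t\in O).
\]
By Proposition~\ref{prop:geom}(a), there is a ball $O'$ around $f$ such that $H(O'\times M)$ has a closed neighborhood $\cC$ of positive radius to which Lemma~\ref{lem:tube} applies.

Let $\delta\le\varepsilon$ be small, and let $F\subset M\cap\cE_\delta\cap\cB^\varepsilon$ be $\delta$-separated. Choose a $\delta$-separated set $F'\subset O'$ with at least $c\delta^{4-D}$ points. Then $H(F'\times F)$ is $c\delta$-separated, and it lies in $\cE_{C\delta}\cap\cB^{C\varepsilon}$. Comparing volumes gives $\#F\cdot\delta^4\le C\delta^2\varepsilon^c$. So $M\cap\cE_\delta\cap\cB^\varepsilon$ is covered by $C\varepsilon^c\delta^{-2}$ balls of radius $\delta$.

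For each $\lambda\in\spl(T_n(f))$, choose an ordered factorization $y(\lambda)\in M$. The arguments $\theta_j$ are Lipschitz functions on $M$. By Lemma~\ref{lem:cells},
\begin{equation}\label{eq:count}
\mu_n\{\lambda:y(\lambda)\in\cE_\delta\cap\cB^\varepsilon\}\le C(n\delta)^{m-2}\varepsilon^c\qquad(1/n\le\delta\le\varepsilon).
\end{equation}

\emph{Step 2: the width of the tube.} Let $y=y(\lambda)$, and suppose that $d:=\dist(y,\cB)\le1/2$. We claim that, for large $n$,
\begin{equation}\label{eq:width}
y\in\cE_\delta\qquad\text{with}\qquad\delta=\frac Cn\log\min\Bigl(n,\frac1d\Bigr).
\end{equation}
We have $\dist(y,\cH)\le C\rho$ and $\dist(y,\cT)\le C(\rho+\tau)$. Write $d_{\cK}=\min(1,\dist(y,\cK))$. By \eqref{eq:quant}, one of the following holds:
\begin{enumerate}
\item[(I)] $d_{\cK}\le1/n$ and $\dist(y,\cH)\le Cn^{-1}\log\Gamma$;
\item[(II)] $d_{\cK}>1/n$ and $\dist(y,\cT)\le Cn^{-1}\log(\Gamma/d_{\cK})$.
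\end{enumerate}
In both cases the right sides are at most $Cn^{-1}\log n$. This proves \eqref{eq:width} when $d\le n^{-c_0}$, for any fixed $c_0>0$. By (A2) and the definition of $\cB$, each of the three functions
\[
\Delta+\dist(\cdot,\cH)+d_{\cK},\qquad\Delta+\dist(\cdot,\cT),\qquad d_{\cK}+\dist(\cdot,\cT)
\]
is at least $cd^\alpha$ at $y$. Take $c_0=1/(2\alpha)$, and let $d>n^{-c_0}$ with $n$ large. In case (I) we get $\Delta\ge cd^\alpha/2$. In case (II) we get $\Delta,d_{\cK}\ge cd^\alpha/2$. Substituting these bounds into (I) and (II) proves \eqref{eq:width}.

\emph{Step 3: summation.} Let $k$ be large, with $2^{-k}\ge n^{-1/2}$. By \eqref{eq:count} and \eqref{eq:width}, the left eigenvalues with $2^{-k-1}<d\le2^{-k}$ have $\mu_n$-mass at most $Ck^{m-2}2^{-ck}$. Those with $d\le n^{-1/2}$ have mass at most $C(\log n)^{m-2}n^{-c/2}$. Therefore
\[
\limsup_{n\to\infty}\mu_n\{\lambda:\dist(y(\lambda),\cB)\le2^{-k_0}\}\le C\sum_{k\ge k_0}k^{m-2}2^{-ck},
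\]
which tends to zero as $k_0\to\infty$. By compactness, every ordered factorization of $P_\lambda$ is within $2^{-k_0}$ of $\cB$ once $\lambda$ is close enough to $B(f)$. The proposition follows.
\end{proof}

\subsection*{The main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Finiteness of the left spectra is Theorem~\ref{thm:finite}. By Theorem~\ref{thm:loc}, Proposition~\ref{prop:local} and a partition of unity, $\int\phi\,d\mu_n\to\int\phi\,d\mu_f$ for every $\phi\in C_c(\HH\setminus B(f))$. The $\mu_n$ are supported in a fixed ball. Together with Proposition~\ref{prop:tight}, this shows that their total masses are bounded, that $\mu_f$ is finite, and that (b) holds.

The set $\Sigma(f)$ is nonempty, and its regular points are dense by Proposition~\ref{prop:geom}(b). Near each regular point, $\Sigma(f)$ is a surface on which $\mu_f$ has positive density. This proves (a).

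By (a) and (b), every ball centered on $\Sigma(f)$ contains left eigenvalues of $T_n(f)$ for all large $n$. With Theorem~\ref{thm:loc} and the compactness of $\Sigma(f)$, this proves (c).
\end{proof}

\subsection*{The examples}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
For the first assertion, we show that a monic cubic $P=AQ_-=Q_+V$ has $\kappa=0$ exactly when the determinant $\partial$ of its four coefficients in $\RR^4$ vanishes.

If $\partial=0$, the coefficients lie in a hyperplane containing $1$. The reflection $\iota$ in this hyperplane is an anti-automorphism of $\HH$ that fixes $P$. So $P=\iota(Q_-)\iota(A)$, which gives $Q_+=\iota(Q_-)$ and $\kappa=0$.

Conversely, consider the point $(z-t_1)Q$ from Step~2 of the proof of Lemma~\ref{lem:X}. Its coefficients have rank three, and $d\kappa\ne0$ there. So $\{\partial=0\}\subset\{\kappa=0\}$ are both smooth hypersurfaces near this point, and they coincide near it. By the principle $(*)$, $\partial$ vanishes on the image of $\psi$, and hence on $\cX$. It also vanishes when $Q$ is real.

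For the second assertion, note that $|z_1z_2z_3|=1$. If the three moduli are equal, they equal one, and so $P_\lambda\s$ is palindromic. Equating the coefficients of $z$ and $z^5$, and those of $z^2$ and $z^4$, gives the two equations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tri}]
We may assume that $|a_{\pm1}|=1$ and $a_0=0$. Let $0<l_1<l_2<N$ be integers of equal parity, and put $c_i=\cos(\pi l_i/N)$. The identity $P_\lambda\s=(z^2-2c_1z+1)(z^2-2c_2z+1)$ is equivalent to
\[
\langle\lambda,a_1\rangle=\langle\lambda,a_{-1}\rangle=c_1+c_2,\qquad|\lambda|^2=|a_1-a_{-1}|^2+4c_1c_2 .
\]
These equations define a circle whenever $|c_1|$ and $|c_2|$ are smaller than a constant depending on $f$. There are at least $cn^2$ such pairs $(l_1,l_2)$, and their circles are disjoint. On each circle, $P_\lambda\s$ divides $z^N-(-1)^{l_1}$. Now apply Lemma~\ref{lem:lac}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:circ}]
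If $\zeta^n=1$, the vector $x=(\zeta^{-i})_{i=0}^{n-1}$ satisfies $C_n(f)x=f(\zeta)x$. Conversely, the kernel of $C_n(f)-\lambda I$ is a right $\HH$-subspace that is invariant under the real matrix $S$. If it is nonzero, it contains a right eigenvector of $S$. After right multiplication by a scalar, this eigenvector has first entry $1$, so it has the form above. Hence $\lambda=f(\zeta)$.

The $n$th roots of unity in $\HH$ are $O(1/n)$-dense in the unit sphere, which gives the convergence. For almost every $f$, the map $\zeta\mapsto f(\zeta)$ is finite-to-one, by Proposition~\ref{prop:geom}(a) and (P3). It then preserves the dimension of semialgebraic sets.
\end{proof}

\end{document}
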